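\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\em Proof.}}{\hspace*{\fill}$\Box$\par\vspace{4mm}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\begin{document}

\title{The Sequential Multiknapsack polytope:\\ description, separation and extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bounded multiple knapsack problem with $m$ knapsacks and $n$ item types of divisible sizes is considered. In the space of the item totals, the convex hull of all the feasible solutions is described by explicit inequalities that do not depend on the objective function. This polytope is shown to be an intersection of single knapsack polytopes, one for each item size, and is separated by a combinatorial algorithm in $O(n\log n)$ operations. In the space of the assignment variables, an exact extended formulation of size $n^{O(m)}$ is given. For $m\ge 2$ and $n\ge 4m^3$, size $n^{\Omega(m)}$ is shown to be necessary in the worst case.
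\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of the Sequential Multiple Knapsack Problem (SMKP) consists of $m$ knapsacks, with nonnegative integer capacities $c_1,\ldots,c_m$, and $n$ item types. There are $b_j\ge1$ items of type $j$, each of integer size $s_j\ge 1$ and value $v_j$. We have $s_1=1$, and $s_j$ divides $s_{j+1}$ for $j<n$. The number of different sizes is denoted by $l$. One has to maximize $\sum_{i,j}v_jx_{i,j}$ over the set of feasible solutions
\[
X=\Big\{x\in\Z_{\ge0}^{m\times n}:\ \sum_{j=1}^n s_jx_{i,j}\le c_i\ \text{for all } i,\ \ \sum_{i=1}^m x_{i,j}\le b_j\ \text{for all } j\Big\}.
\]
Two polytopes are associated with the problem. The first is $P=\conv X$. The second, $Q\subseteq\R^n$, is the image of $P$ in the space of the {\em item totals} $y_j=\sum_i x_{i,j}$, which determine the value of a solution.

For a single knapsack without upper bounds, the convex hull is described by Marcotte \cite{Marcotte} and, in covering form, by Pochet and Wolsey \cite{PWo}, who also give a separation algorithm. Bounded continuous variables are added in \cite{WY}, and the resulting polyhedra are separated in \cite{CD}; in both papers the integer variables have no upper bounds. For a single knapsack with upper bounds, an optimization algorithm is given in \cite{HO}, and Pochet and Weismantel \cite{PWe} describe the polytope by inductively defined inequalities. For several knapsacks, Detti \cite{Detti09} solves SMKP in $O(n^2+nm)$ time.

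The closest work is \cite{Detti14}. Its main result (Theorem 5.6) gives inductive inequalities for the convex hull $P^{OO}$ of the so-called ordered OPT solutions. These form a restricted set of solutions, and both the polytope and the inequalities depend on the values $v_j$. The inequalities involve $x$ only through the item totals, so the result has to be read as a statement on totals. (With two knapsacks of capacity 1 and two identical unit items, no such inequality separates the infeasible point $(2,0)$ from the optimal point $(1,1)$.) A description of $Q$ or of $P$ is not obtained there.

In this paper, both polytopes are described. The contributions are the following.
\begin{enumerate}
\item $Q$ is described by one explicit family of inequalities, independent of the values, with integer coefficients between $0$ and $s_j$. Moreover, $Q$ is the intersection of $l$ single sequential knapsack polytopes (Theorem \ref{thm:main}).
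\item The separation problem for $Q$ is solved in $O(n\log n)$ arithmetic operations (Theorem \ref{thm:sep}), and $Q$ has an extended formulation with $O(l^2n^3)$ inequalities, whatever $m$ is (Corollary \ref{cor:Q}).
\item $P$ has an extended formulation with $n^{O(m)}$ inequalities, whatever the sizes, bounds and capacities are (Theorem \ref{thm:upper}). For $m\ge2$ and $n\ge4m^3$ this is optimal up to the constant in the exponent (Theorem \ref{thm:lower}).
\end{enumerate}
Polynomial separation over $Q$ already follows from \cite{Detti09} by the ellipsoid method. We are not aware of an earlier combinatorial algorithm, even for the polytope of \cite{PWe}. (The report \cite{Hartmann}, on cutting planes for a single knapsack, was not available to us.) As for lower bounds, Tiwary, Verdugo and Wiese \cite{TVW} prove a bound $2^{\Omega(n/\log n)}$ for assigning $n$ jobs of sizes 1 and 2 to $O(n)$ machines. Such instances do not show how the exponent of $n$ depends on a fixed $m$.

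In Section \ref{sec:form}, SMKP is formulated in the item totals. In Section \ref{sec:dec}, a decomposition of a fractional point into integer points is presented. It is used in Section \ref{sec:Q} to describe and separate $Q$. Section \ref{sec:P} deals with $P$.

\section{A formulation in the item totals}\label{sec:form}

We write $a^+=\max\{a,0\}$, $B_j=s_jb_j$ and $\B=\prod_{j=1}^n[0,b_j]$. For $k=1,\ldots,n$, let
\[
t_k(y)=\sum_{j=k}^n s_jy_j,\qquad C_k=s_k\sum_{i=1}^m\lfloor c_i/s_k\rfloor ,
\]
and let $t_{n+1}(y)=0$. If $y$ is integer, then $s_k$ divides $t_k(y)$. Let $K$ contain, for each of the $l$ sizes, the smallest index of a type of that size. The next proposition is the usual argument of packing divisible items in non-increasing order of size (see \cite{CGJ}).

\begin{proposition}\label{prop:totals}
An integer point $y\in\B$ is the vector of totals of a feasible solution if and only if $t_k(y)\le C_k$ for all $k\in K$.
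\end{proposition}
\begin{proof}
The items of types $k,\ldots,n$ in knapsack $i$ have a total size that is a multiple of $s_k$, and hence at most $s_k\lfloor c_i/s_k\rfloor$. This proves necessity.

Conversely, the inequalities for $k\in K$ imply those for all $k$, since $C_k$ depends only on $s_k$. Pack the types in the order $n,\ldots,1$. When type $k$ is reached, the load $L_i$ of each knapsack is a multiple of $s_k$. So there is room for $\sum_i(\lfloor c_i/s_k\rfloor-L_i/s_k)=(C_k-t_{k+1}(y))/s_k\ge y_k$ items of type $k$.
\end{proof}

For $k\in K$, let
\[
Q_k=\conv\{y\in\B\cap\Z^n:\ t_k(y)\le C_k\}.
\]
This is the product of a box, for the types $1,\ldots,k-1$, and of a single sequential knapsack polytope. By Proposition \ref{prop:totals}, $Q\subseteq\bigcap_{k\in K}Q_k$.

\section{Decomposing a fractional point}\label{sec:dec}

In this section, a given point $y\in\B$ is written as an average $\int_0^1z(\omega)\,d\omega$ of integer points of $\B$. The capacities are not used. The types are processed from the biggest to the smallest, and the items of each type are given to the points whose current load is lowest.

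A {\em staircase} is a nondecreasing, right-continuous function on $[0,1)$ with finitely many values. Each of its values is taken on an interval of positive length. Starting from $T_{n+1}=0$, we build staircases $T_n,\ldots,T_1$ such that $T_j$ has values in $s_j\Z$.

Suppose that $T_{j+1}$ is known. Its values are multiples of $s_j$. For $t\in\R$, define $F(t)\in[0,1]$ by $\{\omega:T_{j+1}(\omega)\le t\}=[0,F(t))$, and let
\[
G(\beta)=\int_{\beta-B_j}^{\beta}F(t)\,dt=\int_0^1\min\{(\beta-T_{j+1}(\omega))^+,B_j\}\,d\omega .
\]
The function $G$ is continuous, equal to $0$ for small $\beta$ and to $B_j$ for large $\beta$. Choose any $\beta$ with $G(\beta)=s_jy_j$, and set
\[
\theta_j=s_j\lfloor\beta/s_j\rfloor,\qquad \omega'_j=F(\theta_j-B_j),\qquad \omega''_j=F(\theta_j).
\]
Since $F$ jumps only at multiples of $s_j$, the function $G$ has slope $\omega_j''-\omega_j'$ on $[\theta_j,\theta_j+s_j]$. Hence the number
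\begin{equation}\label{eq:tau}
\tau_j=\omega''_j-y_j+\frac{G(\theta_j)}{s_j}=\omega''_j-(\omega''_j-\omega'_j)\frac{\beta-\theta_j}{s_j}
\end{equation}
lies in $[\omega'_j,\omega''_j]$. We define
\begin{equation}\label{eq:T}
T_j(\omega)=\left\{\begin{array}{ll}
T_{j+1}(\omega)+B_j&\text{if } 0\le\omega<\omega'_j,\\
\theta_j&\text{if } \omega'_j\le\omega<\tau_j,\\
\theta_j+s_j&\text{if } \tau_j\le\omega<\omega''_j,\\
T_{j+1}(\omega)&\text{if } \omega''_j\le\omega<1.
\end{array}\right.
\end{equation}
The values in the first line are at most $\theta_j$, and those in the last line are at least $\theta_j+s_j$. So $T_j$ is a staircase with values in $s_j\Z$. Finally, let
\[
z_j(\omega)=\big(T_j(\omega)-T_{j+1}(\omega)\big)/s_j ,
\]
so that $t_j(z(\omega))=T_j(\omega)$ for all $j$.

\begin{definition}\label{def:fit}
A {\em threshold vector} is a vector $\theta$ with $\theta_j\in s_j\Z$ for $j=1,\ldots,n$. An integer point $z\in\B$ {\em agrees} with $\theta$ if, for every $j$,
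\[
z_j<b_j\ \Rightarrow\ t_j(z)\ge\theta_j,\qquad\text{and}\qquad z_j>0\ \Rightarrow\ t_j(z)\le\theta_j+s_j .
\]
\end{definition}

\begin{lemma}\label{lem:dec}
Each $z(\omega)$ is an integer point of $\B$ that agrees with the vector $\theta$ built above. The map $z$ takes at most $n+1$ values, and $\int_0^1z(\omega)\,d\omega=y$.
\end{lemma}
\begin{proof}
In the first line of \eqref{eq:T} we have $z_j=b_j$ and $T_j\le\theta_j$. In the last line we have $z_j=0$ and $T_j\ge\theta_j+s_j$. In the two middle lines, $\theta_j-B_j+s_j\le T_{j+1}\le\theta_j$ and $T_j\in\{\theta_j,\theta_j+s_j\}$, so that $0\le z_j\le b_j$. In all cases $z_j$ is integer and the two implications of Definition \ref{def:fit} hold.

By induction, $\omega'_j$ and $\omega''_j$ belong to $\{0,1,\tau_{j+1},\ldots,\tau_n\}$, and $T_j$ jumps only at points of $\{\tau_j,\ldots,\tau_n\}$. So $z$ takes at most $n+1$ values. The difference $T_j-T_{j+1}$ equals $\min\{(\theta_j-T_{j+1})^+,B_j\}$, increased by $s_j$ on $[\tau_j,\omega_j'')$. By \eqref{eq:tau}, its integral is $G(\theta_j)+s_j(\omega''_j-\tau_j)=s_jy_j$.
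\end{proof}

\noindent{\bf Example}\\
Let $s=(1,2,4)$, $b=(3,2,1)$ and $c=(5,3)$, so that $(C_1,C_2,C_3)=(8,6,4)$. The point $y=(3,\frac54,\frac12)$ satisfies the three inequalities $t_k(y)\le C_k$. For $j=3,2,1$ we can take $\beta=2,5,9$, respectively. This gives $\theta=(9,4,0)$ and
\[
\begin{array}{c|ccc|c}
\omega&T_3&T_2&T_1&z(\omega)\\ \hline
{[0,1/2)}&0&4&7&(3,2,0)\\
{[1/2,3/4)}&4&4&7&(3,0,1)\\
{[3/4,1)}&4&6&9&(3,1,1)
\end{array}
\]
The last point is not feasible. In the next section it is shown that this proves $y\notin Q$.

\section{Description of the convex hull of the item totals}\label{sec:Q}

\subsection{Valid inequalities}

One inequality is associated with each $k\in K$ and each threshold vector. As in the inductive schemes of \cite{PWe,Detti14}, the coefficients are computed from the smallest type to the biggest, and each is an increment of a function determined by the previous types. Here the thresholds are free parameters, so no objective function and no partition into blocks is needed. The computation is conveniently stated with random variables taking finitely many values.

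\begin{definition}\label{def:ineq}
Let $k\in K$, let $\theta$ be a threshold vector, and let $R_{k-1}$ be the constant $C_k$. For $j=k,\ldots,n$, perform the two following steps.
\begin{itemize}
\item[] {\em Rounding.} If $\theta_j<R_{j-1}<\theta_j+s_j$, let $\tilde R_j=\theta_j+s_j$ with conditional probability $(R_{j-1}-\theta_j)/s_j$, and $\tilde R_j=\theta_j$ with the remaining probability. Otherwise let $\tilde R_j=R_{j-1}$.
\item[] {\em Shifting.} Let $R_j=\tilde R_j-B_j$ if $\tilde R_j\le\theta_j$, and $R_j=\tilde R_j$ otherwise.
\end{itemize}
The inequality $I(k,\theta)$ is
\begin{equation}\label{eq:ineq}
\sum_{j=k}^n a_j(b_j-y_j)\ge a_0,\qquad\text{where}\quad a_j=s_j\Pr(\tilde R_j\le\theta_j),\quad a_0=\E\big[(-R_n)^+\big].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:count}
The numbers $a_0,a_k,\ldots,a_n$ are integers, and $0\le a_j\le s_j$ for $j\ge k$. For each $k$, there are at most $3\cdot5\cdots(2n+1)$ different inequalities $I(k,\theta)$.
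\end{lemma}
\begin{proof}
We claim that, throughout iteration $j$, each value $r$ and its probability $\mu$ satisfy $\mu s_j\in\Z$ and $\mu r\in\Z$. This holds for $R_{k-1}$. When $r$ is rounded, $\mu$ is split into $\mu(r-\theta_j)/s_j$ and the remainder. Both parts are multiples of $1/s_j$, because $\mu r$ and $\mu\theta_j$ are integers, and both are placed at multiples of $s_j$. So rounding preserves the claim. Shifting by $B_j$, merging equal values, and passing from $s_j$ to its multiple $s_{j+1}$ also preserve it. The first statement follows.

Each iteration adds at most one value, so $R_{j-1}$ has $p\le j-k+1$ values. At most $p$ choices of $\theta_j$ give an interval $(\theta_j,\theta_j+s_j)$ containing one of them. For any other choice, iteration $j$ depends only on the number of values not exceeding $\theta_j$. Hence iteration $j$ can be performed in at most $2p+1$ different ways.
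\end{proof}

The next lemma is the link between these inequalities and the decomposition of Section \ref{sec:dec}.

\begin{lemma}\label{lem:key}
For every integer point $z\in\B$,
\begin{equation}\label{eq:key}
a_0-\sum_{j=k}^n a_j(b_j-z_j)\le\big(t_k(z)-C_k\big)^+ .
\end{equation}
If $z$ agrees with $\theta$, then equality holds.
\end{lemma}
\begin{proof}
Write $t_j$ for $t_j(z)$, and fix $j\ge k$. After the rounding, two cases are possible.

Case 1: $\tilde R_j\le\theta_j$. Then $t_{j+1}-R_j=t_j-\tilde R_j+s_j(b_j-z_j)$, and so
\[
(t_{j+1}-R_j)^+\le(t_j-\tilde R_j)^++s_j(b_j-z_j).
\]
Equality holds if $z_j=b_j$ or $t_j\ge\theta_j$.

Case 2: $\tilde R_j\ge\theta_j+s_j$. Then $t_{j+1}-R_j=t_j-\tilde R_j-s_jz_j$, and so
\[
(t_{j+1}-R_j)^+\le(t_j-\tilde R_j)^+ .
\]
Equality holds if $z_j=0$ or $t_j\le\theta_j+s_j$.

Since $s_j$ divides $t_j$, the function $r\mapsto(t_j-r)^+$ is affine on $[\theta_j,\theta_j+s_j]$. The rounding acts within this interval and preserves the conditional mean. Hence $\E[(t_j-\tilde R_j)^+]=\E[(t_j-R_{j-1})^+]$. Taking expectations in the two cases gives
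\[
\E\big[(t_{j+1}-R_j)^+\big]\le\E\big[(t_j-R_{j-1})^+\big]+a_j(b_j-z_j),
\]
with equality if $z$ agrees with $\theta$. The lemma follows by summing over $j=k,\ldots,n$, because $t_{n+1}=0$ and $R_{k-1}=C_k$.
\end{proof}

\subsection{Description of $Q$}

\begin{theorem}\label{thm:main}
For every instance of SMKP,
\[
Q=\bigcap_{k\in K}Q_k=\{y\in\B:\ y\text{ satisfies }I(k,\theta)\text{ for all }k\in K\text{ and all }\theta\}.
\]
Moreover, a point $y\in\B$ belongs to $Q$ if and only if its staircases satisfy $\max T_k\le C_k$ for all $k\in K$.
\end{theorem}
\begin{proof}
We know that $Q\subseteq\bigcap_{k\in K}Q_k$, and $I(k,\theta)$ is valid for $Q_k$ by Lemma \ref{lem:key}.

Let $y\in\B$, and let $\theta$, $T_j$ and $z(\omega)$ be built from $y$ as in Section \ref{sec:dec}. By Lemma \ref{lem:dec}, every $z(\omega)$ satisfies \eqref{eq:key} at equality for this $\theta$. The left-hand side of \eqref{eq:key} is affine in $z$. Integrating over $\omega$, we obtain, for each $k\in K$,
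\begin{equation}\label{eq:viol}
a_0-\sum_{j=k}^n a_j(b_j-y_j)=\int_0^1\big(T_k(\omega)-C_k\big)^+d\omega .
\end{equation}
If $y$ satisfies all the inequalities, these integrals vanish. Since the $T_k$ are staircases, $\max T_k\le C_k$ for all $k\in K$. This condition in turn implies, by Proposition \ref{prop:totals}, that every $z(\omega)$ belongs to $Q$, and hence that $y\in Q$. The chain of implications is closed, and all the statements follow.
\end{proof}

Thus the linear program given by \eqref{eq:ineq} and the bounds has the optimal value of SMKP for all the objective functions at once. The argument also covers minimum loads and equality constraints. A property of this kind is proved for superincreasing knapsacks in \cite{Gupte}.

\begin{observation}
For any system of upper and lower bounds on $t_1,\ldots,t_n$, the convex hull of its integer solutions in $\B$ is the intersection of the hulls obtained by imposing one bound at a time.
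\end{observation}
\begin{proof}
Lemma \ref{lem:key} and \eqref{eq:viol} hold with any real $C$ in place of $C_k$. Hence $\int(T_k-C)^+$ is at most the average of $(t_k-C)^+$ in any representation of $y$ as a convex combination of integer points of $\B$. Since $(C-t)^+=(t-C)^++C-t$, the same holds for $(C-t_k)^+$. So, if $y$ lies in each of the hulls, every $z(\omega)$ satisfies all the bounds. The other inclusion is immediate.
\end{proof}

\subsection{Separation}

Comparisons, the four arithmetic operations and rounding down are counted as single operations. The numbers $C_k$ are computed once, in $O(ml)$ operations.

\begin{lemma}\label{lem:fast}
Given a rational $y\in\B$, the numbers $\theta_j,\omega'_j,\omega''_j,\tau_j$ and $\max T_j$, for all $j$, can be computed in $O(n\log n)$ operations. Given $k$ and $\theta$, the same holds for the coefficients of $I(k,\theta)$. All the numbers involved have polynomial length.
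\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:sep}
Given a rational $y\in\R^n$, in $O(n\log n)$ operations one can establish that $y\in Q$, or find a violated bound or inequality \eqref{eq:ineq}. If $y\in Q$, then in $O(n^2)$ operations one can write $y$ as a convex combination of at most $n+1$ integer points of $Q$.
\end{theorem}
\begin{proof}
Check that $y\in\B$ and apply Lemma \ref{lem:fast}. If $\max T_k>C_k$ for some $k\in K$, compute $I(k,\theta)$, which is violated by \eqref{eq:viol}. Otherwise $y\in Q$ by Theorem \ref{thm:main}. Each of the at most $n+1$ points $z(\omega)$ is then obtained from \eqref{eq:T} in $O(n)$ operations.
\end{proof}

\noindent{\bf Example} (continued)\\
Let $k=1$ and $\theta=(9,4,0)$. From $R_0=8$ we get $a_1=1$ and $R_1=5$. Then $\tilde R_2$ is 4 or 6 with equal probabilities, so $a_2=1$ and $R_2\in\{0,6\}$. Finally, $a_3=2$, $R_3\in\{-4,6\}$ and $a_0=2$. The inequality reads $y_1+y_2+2y_3\le5$. The point $(3,\frac54,\frac12)$ violates it by $\frac14$, as stated by \eqref{eq:viol}.

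\section{Description of the convex hull of the assignments}\label{sec:P}

An {\em extended formulation} of a polytope is a linear system whose solution set is mapped onto the polytope by an affine map. The {\em extension complexity} $\xc$ is the least number of inequalities in such a system. It does not increase when passing to a face or to an affine image.

\subsection{An extended formulation}

Let $1=d_1<\cdots<d_l$ be the different sizes. Let $q_h=d_{h+1}/d_h$ for $h<l$, and $q_l=1$. The instance is first transformed so that few items of each size below $d_l$ remain. Grouping small items into bigger ones is the basic step of the algorithms in \cite{HO,Detti09}. Here it is done without reference to the values.

\begin{lemma}\label{lem:split}
Let type $j$ have size $d_h$, with $h<l$, and bound $b'+q_hb''$, where $b'\ge m(q_h-1)$ and $b''\ge1$ are integers. Replace it by a type of size $d_h$ and bound $b'$, with variables $x'_i$, and a type of size $d_{h+1}$ and bound $b''$, with variables $x''_i$. Then $x_{i,j}=x'_i+q_hx''_i$ maps the feasible solutions of the new instance onto those of the old one.
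\end{lemma}
\begin{proof}
The map preserves the loads and respects the bound of type $j$. Conversely, given an old solution, repeatedly form a group of $q_h$ items of type $j$ lying in one knapsack. Stop when $b''$ groups have been formed or no further group exists. At most $b'$ items remain ungrouped in the first case, and at most $m(q_h-1)\le b'$ in the second.
\end{proof}

For $h=1,\ldots,l-1$ in this order, apply Lemma \ref{lem:split} to each type of size $d_h$ whose bound exceeds $(m+1)(q_h-1)$. Choose $b'$ among the $q_h$ consecutive integers $m(q_h-1),\ldots,(m+1)(q_h-1)$. Each original type gives at most one type of each size. We obtain a {\em reduced instance} with at most $n$ types of each size, in which the types of size $d_h$, $h<l$, have bounds at most $(m+1)(q_h-1)$. The polytope $P$ is a linear image of the polytope of the reduced instance.

Write $c_i=\sum_{h=1}^ld_hc_i^h$ with nonnegative integers $c_i^h$, where $c_i^h<q_h$ for $h<l$. The terms of this sum are the knapsack parts of \cite{Detti09,Detti14}. Let
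\[
U=\Big\{u\in\Z_{\ge0}^m:\ \sum_{i=1}^m u_i\le n(m+1)+m\Big\}.
\]
Since $\binom{M}{m}\le(3M/m)^m$, we have $|U|=\binom{n(m+1)+2m}{m}\le(12n)^m$.

\begin{lemma}\label{lem:carry}
Let $x$ be a nonnegative integer vector satisfying the upper bounds of the reduced instance, and let $N_i^h$ be the number of items of size $d_h$ that it assigns to knapsack $i$. Then $x$ is feasible if and only if there are $u^1,\ldots,u^{l-1}\in U$ such that, with $u^0=u^l=0$,
\begin{equation}\label{eq:carry}
N_i^h\le c_i^h+q_hu_i^h-u_i^{h-1}\qquad\text{for } i=1,\ldots,m\text{ and }h=1,\ldots,l.
\end{equation}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:carry} by $d_h$ and summing over $h$ gives the capacity constraint of knapsack $i$.

Conversely, let $x$ be feasible. Put $D_i^h=\sum_{g\le h}d_g(N_i^g-c_i^g)$, and $u_i^h=\lceil D_i^h/d_{h+1}\rceil$ for $0\le h<l$. Then $u_i^h\ge0$, because $\sum_{g\le h}d_gc_i^g<d_{h+1}$. For $h<l$, the items of sizes $d_1,\ldots,d_h$ have total size at most
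\[
\sum_{g\le h}n(m+1)(d_{g+1}-d_g)<n(m+1)d_{h+1},
\]
and hence $u^h\in U$. For every $h$ we have $d_hq_hu_i^h\ge D_i^h$; when $h=l$, this is the capacity constraint. Therefore $d_h(c_i^h+q_hu_i^h-N_i^h)\ge D_i^{h-1}$. Dividing by $d_h$ and using integrality gives \eqref{eq:carry}.
\end{proof}

The formulation now follows by the standard constructions for dynamic programs \cite{MRC} and for unions of polytopes \cite{Balas}.

\begin{theorem}\label{thm:upper}
For every instance of SMKP, $\xc(P)\le l(m+1)(n+1)(12n)^{2m}$. For fixed $m$, the formulation can be built in polynomial time.
\end{theorem}
\begin{proof}
It is enough to consider the reduced instance. Take a digraph with layers $0,\ldots,l$. The first and the last layer contain only the zero vector, and the others are copies of $U$. There is an arc $e$ from $u$ in layer $h-1$ to $u'$ in layer $h$ if the numbers $\kappa_i^e=c_i^h+q_hu'_i-u_i$ are all nonnegative. Let $P_e$ be the polytope, in the variables of the types of size $d_h$, defined by
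\[
x\ge0,\qquad\sum_jx_{i,j}\le\kappa_i^e\ \text{ for all }i,\qquad\sum_ix_{i,j}\le b_j\ \text{ for all }j.
\]
It is a transportation polytope, and so it is integral. For a path $\gamma$ from layer $0$ to layer $l$, let $P_\gamma=\prod_{e\in\gamma}P_e$. By Lemma \ref{lem:carry}, the feasible solutions are exactly the integer points of the polytopes $P_\gamma$.

Consider the system stating that $\varphi\ge0$ is a unit flow from layer $0$ to layer $l$, that $x^e\in\varphi_eP_e$ for each arc $e$, and that $x=\sum_ex^e$. Here $\varphi_eP_e$ is described by multiplying the right-hand sides of $P_e$ by $\varphi_e$, and $x^e$ is completed with zeros. Every point of every $P_\gamma$ extends to a solution of the system.

Conversely, take a solution and write $\varphi$ as a convex combination of paths with positive weights $\mu_\gamma$. Since $\varphi_e=0$ implies $x^e=0$, we have $x=\sum_\gamma\mu_\gamma\sum_{e\in\gamma}x^e/\varphi_e$. Each inner sum belongs to $P_\gamma$, so $x$ is a convex combination of feasible solutions.

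There are at most $l|U|^2$ arcs, each with at most $mn+m+n+1$ inequalities.
\end{proof}

\begin{corollary}\label{cor:Q}
For every instance of SMKP, $\xc(Q)=O(l^2n^3)$.
\end{corollary}
\begin{proof}
Divide the constraint defining $Q_k$ by $s_k$, and apply Theorem \ref{thm:upper} with one knapsack. This gives $\xc(Q_k)=O(ln^3)$. By Theorem \ref{thm:main}, $Q$ is the intersection of the $l$ polytopes $Q_k$.
\end{proof}

\subsection{Lower bounds}

The correlation polytope is $\mathrm{COR}(N)=\conv\{ww^T:w\in\{0,1\}^N\}$. Kaibel and Weltge \cite{KW} prove that $\xc(\mathrm{COR}(N))\ge1.5^N$. Faces projecting onto it are used in \cite{PV} for knapsacks with arbitrary sizes. By Theorem \ref{thm:upper}, with divisible sizes the difficulty has to come from the interaction among the knapsacks.

Let $m=2g$ and $p\ge2$. Choose sets $A_1,\ldots,A_g$, each consisting of $0$ and of $p-1$ of the numbers $2^0,\ldots,2^{g(p-1)-1}$, with no power used twice. Let $A=A_1\times\cdots\times A_g$. For $\sigma\in\R^g$, let
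\[
\pi(\sigma)=(\sigma_1,\ldots,\sigma_g,-\sigma_1,\ldots,-\sigma_g)\in\R^m .
\]
The instance $J(g,p)$ has two kinds of item types. Each type has two {\em designated} knapsacks.
\begin{itemize}
\item For $r\le g$ and $\alpha\in A_r\setminus\{0\}$, the {\em selector} type $(r,\alpha)$ has size $m\alpha$ and bound 1. Its designated knapsacks are $r$ and $g+r$.
\item For each pair of knapsacks $i<k$, let $\delta_0<\delta_1<\cdots$ be the values of $\pi_i(\sigma)-\pi_k(\sigma)$ for $\sigma\in A$. There are at most $p^2$ of them, and their dependence on the pair is left implicit. For $e\ge1$, the {\em link} type $(i,k,e)$ has size 1 and bound $\delta_e-\delta_{e-1}$. Its designated knapsacks are $i$ and $k$.
\end{itemize}
The sizes are divisible, and the number of types is at most $gp+\binom m2p^2\le m^2p^2/2$.

For $\sigma\in A$, define an assignment $x(\sigma)$ as follows. Selector $(r,\alpha)$ goes to knapsack $r$ if $\alpha=\sigma_r$, and to $g+r$ otherwise. All the items of type $(i,k,e)$ go to $k$ if $\delta_e\le\pi_i(\sigma)-\pi_k(\sigma)$, and to $i$ otherwise. The capacity $c_i$ is defined as the load of knapsack $i$ in $x(0)$.

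\begin{lemma}\label{lem:face}
In the instance $J(g,p)$, the set $\conv\{x(\sigma):\sigma\in A\}$ is a face of $P$.
\end{lemma}
\begin{proof}
Let $\Psi(x)$ be the number of items that $x$ does not put in a designated knapsack. This function is affine and nonnegative on $P$, so $\Psi=0$ defines a face. For any integer assignment $x$ of all the items to designated knapsacks, put
\[
\sigma_r=\sum_\alpha\alpha\,x_{r,(r,\alpha)},\qquad \pi=\pi(\sigma),\qquad f_{ik}=-f_{ki}=\delta_0+\sum_{e\ge1}x_{k,(i,k,e)}\quad(i<k).
\]
All these quantities vanish at $x(0)$. Hence the load of knapsack $i$ is $c_i+m\pi_i-\sum_{k\ne i}f_{ik}$. The loads sum to $\sum_ic_i$, so $x$ is feasible if and only if
\begin{equation}\label{eq:bal}
\sum_{k\ne i}f_{ik}=m\pi_i\qquad\text{for } i=1,\ldots,m .
\end{equation}
The assignments $x(\sigma)$ have $f_{ik}=\pi_i-\pi_k$, and are feasible because $\sum_k\pi_k=0$.

Now let $x$ satisfy \eqref{eq:bal}. Both $\sum_{i<k}f_{ik}(\pi_i-\pi_k)$ and $\sum_{i<k}(\pi_i-\pi_k)^2$ are equal to $m\sum_i\pi_i^2=2m\sum_r\sigma_r^2$. Therefore
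\begin{equation}\label{eq:energy}
\sum_{i<k}f_{ik}^2=\sum_{i<k}(f_{ik}-\pi_i+\pi_k)^2+2m\sum_r\sigma_r^2 .
\end{equation}
Let $H_{ik}=\delta_0^2+\sum_{e\ge1}(\delta_{e-1}+\delta_e)x_{k,(i,k,e)}$. The coefficients strictly increase with $e$. So, for given $f_{ik}$, the unique way to minimize $H_{ik}$ is to raise the variables to their bounds in the order $e=1,2,\ldots$. The minimum is the value at $f_{ik}$ of the piecewise linear interpolant of $t^2$ with nodes $\delta_e$. Hence $H_{ik}\ge f_{ik}^2$, with equality if and only if $f_{ik}$ is a node and the variables are raised in this order.

Consider the affine function
\[
\Phi(x)=\sum_{i<k}H_{ik}-2m\sum_{r,\alpha}\alpha^2x_{r,(r,\alpha)} .
\]
By \eqref{eq:energy}, at the integer points of the face $\Psi=0$ it equals
\[
\sum_{i<k}(H_{ik}-f_{ik}^2)+\sum_{i<k}(f_{ik}-\pi_i+\pi_k)^2+2m\sum_r\Big(\sigma_r^2-\sum_\alpha\alpha^2x_{r,(r,\alpha)}\Big).
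\]
All the terms are nonnegative. The last sum vanishes if and only if each knapsack $r\le g$ contains at most one selector, and then $\sigma\in A$. In that case the other two sums vanish if and only if $x=x(\sigma)$. So $\Phi=0$ defines the required face within the face $\Psi=0$.
\end{proof}

\begin{lemma}\label{lem:affine}
Every function on $A$ that depends on at most two coordinates of $\sigma$ is an affine function of $x(\sigma)$.
\end{lemma}
\begin{proof}
For $\alpha\ne0$, the variable $x_{r,(r,\alpha)}$ is the indicator of $\sigma_r=\alpha$. This settles the case of one coordinate. For $r\ne r'$, take $i=r$ and $k=g+r'$. Then $x_{k,(i,k,e)}/(\delta_e-\delta_{e-1})$ is the indicator of $\sigma_r+\sigma_{r'}\ge\delta_e$. Hence every function of $\sigma_r+\sigma_{r'}$ is affine in $x(\sigma)$. The binary expansion of this sum determines both $\sigma_r$ and $\sigma_{r'}$.
\end{proof}

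\begin{theorem}\label{thm:lower}
For all $m\ge2$ and $n\ge2m^2$, there is an instance with $m$ knapsacks and $n$ item types such that
\[
\xc(P)\ge\Big(\frac{n}{2m^2}\Big)^{\lfloor m/2\rfloor/4}.
\]
Consequently, for $m\ge2$ and $n\ge4m^3$, the largest extension complexity of $P$ over such instances is $n^{\Theta(m)}$.
\end{theorem}
\begin{proof}
Let $g=\lfloor m/2\rfloor$, and let $p=2^\nu$ be the largest power of two with $m^2p^2\le2n$. Then $p\ge2$ and $p^2>n/(2m^2)$. The instance $J(g,p)$ has at most $m$ knapsacks and $n$ types. Its polytope remains a face when knapsacks and unit types are added to reach these numbers.

Label the elements of each $A_r$ by the vectors of $\{0,1\}^\nu$. Concatenating the labels gives a bijection $w:A\to\{0,1\}^{g\nu}$. Each entry of $w(\sigma)w(\sigma)^T$ depends on at most two coordinates of $\sigma$. By Lemmas \ref{lem:face} and \ref{lem:affine}, $\mathrm{COR}(g\nu)$ is an affine image of a face of $P$. Thus $\xc(P)\ge1.5^{g\nu}\ge2^{g\nu/2}=(p^2)^{g/4}$.

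If $n\ge4m^3$, then $n/(2m^2)\ge n^{1/3}$, and the last statement follows from Theorem \ref{thm:upper}.
\end{proof}

The same dependence on $m$ appears when the value of an item depends on its knapsack.

\begin{corollary}
For fixed $m$, any rational linear function can be maximized over $X$ in polynomial time. Under the Exponential Time Hypothesis, this cannot be done in time $\chi(m)L^{o(m)}$ for any computable function $\chi$, where $L$ is the input length.
\end{corollary}
\begin{proof}
The first statement follows from Theorem \ref{thm:upper} by linear programming. Under the hypothesis, a clique on $g$ vertices in a graph on $p$ vertices cannot be detected in time $\chi(g)p^{o(g)}$ \cite{CHKX}. Identify each $A_r$ with the vertex set. The proof of Lemma \ref{lem:affine} gives an affine function $\Gamma$ such that $\Gamma(x(\sigma))$ counts the pairs $r<r'$ with $\sigma_r$ adjacent to $\sigma_{r'}$.

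Choose integers $M>2\max|\Gamma|$ and $M'>2\max|\Gamma-M\Phi|$, the maxima being over the box $0\le x_{i,j}\le b_j$. Since $\Psi$ and $\Phi$ are integer on $X$, every maximizer of $\Gamma-M\Phi-M'\Psi$ over $X$ has $\Psi=\Phi=0$. So the maximum is $\binom g2$ if and only if the clique exists. The instance has $2g$ knapsacks and length polynomial in $g$ and $p$.
\end{proof}

When $n$ is close to $m$, an exponential bound holds already with the sizes 1 and 2 used in \cite{TVW}.

\begin{proposition}
For even $m$, there is an instance with $m+1$ item types, sizes 1 and 2, and $m$ knapsacks of capacity 2, such that $\xc(P)=2^{\Omega(m)}$.
\end{proposition}
\begin{proof}
Let the types $1,\ldots,m$ have size 1 and bound 1, and let type $m+1$ have size 2 and bound $m/2$. Consider the face on which all the items are assigned and the valid inequalities $x_{i,i}+x_{i,m+1}\le1$ are tight. At its integer points every knapsack is full, so knapsack $i$ contains either a big item, or item $i$ and one other unit item. Hence $(x_{i,j}+x_{j,i})_{i<j\le m}$ is the incidence vector of a perfect matching of the complete graph on $m$ vertices. Every perfect matching arises in this way. Their convex hull has extension complexity $2^{\Omega(m)}$ by Rothvoss \cite{Rothvoss}.
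\end{proof}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:fast}}

A staircase, or a random variable, is stored as the sorted list of its values. Each value has a {\em mass}, which is the length of its interval or its probability. The list is kept in a balanced search tree whose nodes hold the total mass of their subtree and an additive offset for its values. Each of the following takes $O(\log n)$ operations: searching by value or by cumulative mass, computing the mass of a prefix, deleting a value, adding mass at a value, and adding a constant to a prefix when this preserves the order.

{\em The decomposition.} Consider iteration $j$, and let $\rho=y_j/b_j$. Write $F(t^-)$ for the left limit of $F$ at $t$. Find a value $t^*$ of $T_{j+1}$ with $F(t^{*-})\le\rho\le F(t^*)$. Starting from $\alpha=\beta=t^*$, move $\alpha$ to the left with speed $F(\beta)-\rho$, and $\beta$ to the right with speed $\rho-F(\alpha^-)$, until $\beta-\alpha=B_j$.

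Both speeds are nonnegative, and their sum is at least the mass of $t^*$, so the motion ends. The derivative of $\int_\alpha^\beta(F(t)-\rho)\,dt$ along the motion is
\[
(F(\beta)-\rho)(\rho-F(\alpha^-))+(F(\alpha^-)-\rho)(F(\beta)-\rho)=0 .
\]
So this integral stays zero, and at the end $G(\beta)=\rho B_j=s_jy_j$, as required. The speeds change only when an endpoint reaches a new value of $T_{j+1}$. Hence the motion is simulated with $O(1)$ tree operations for each value in the final interval $[\beta-B_j,\beta]$.

Now compute $\theta_j$, $\omega'_j$ and $\omega''_j$, and obtain $\tau_j$ from the last expression in \eqref{eq:tau}. The values of $T_{j+1}$ are multiples of $s_j$, so those in $(\beta-B_j,\beta]$ are exactly those taken on $[\omega'_j,\omega''_j)$. To obtain $T_j$, delete them and add $B_j$ to all the smaller values. Then add the masses $\tau_j-\omega'_j$ at $\theta_j$ and $\omega''_j-\tau_j$ at $\theta_j+s_j$, when they are positive. The last value in the list is $\max T_j$.

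All the values met by the motion, except at most one, are deleted, and at most two values are inserted in each iteration. The total number of tree operations is therefore $O(n)$.

The values of the staircases are integers between $0$ and $\sum_jB_j$. By the first expression in \eqref{eq:tau}, $\tau_j$ is an integer combination of $1,y_j,\tau_{j+1},\ldots,\tau_n$. So a common denominator of $y$ is a common denominator of all the masses. Whenever the speeds change, one endpoint is an integer, and the other is $t^*$ or is determined by the linear equation $\int_\alpha^\beta(F-\rho)=0$. At the end, the endpoints are determined by this equation and by $\beta-\alpha=B_j$. Thus all the numbers have polynomial length.

{\em The inequality.} In iteration $j$ of Definition \ref{def:ineq}, delete the values in $(\theta_j,\theta_j+s_j)$ and distribute their mass between the two endpoints. Read $a_j$ from the mass of the values not exceeding $\theta_j$, and subtract $B_j$ from these values. Again at most two values are inserted in each iteration, so $O(n)$ tree operations suffice. A final scan gives $a_0$. The values are integers between $-\sum_jB_j-\sum_js_j$ and $C_k+\sum_js_j$, and the masses are multiples of $1/s_n$ by the proof of Lemma \ref{lem:count}.\hfill$\Box$

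\end{document}
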